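# A square-root law for tensor norms and separable states

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $M$ be a symmetric matrix on $\mathbb R^n\otimes\mathbb R^n$ with $0\preceq M\preceq I$, and let $h(M)$ be the maximum of $\langle x\otimes y,M(x\otimes y)\rangle$ over unit vectors $x,y$. The best separable state problem is to decide whether $h(M)\ge c$ or $h(M)\le s$. Writing $M=T^TT$ shows that it is the problem of maximizing a trilinear form $T$ over unit vectors. Harrow and Montanaro [12] list many equivalent problems and show that, under the Exponential Time Hypothesis, polynomial time does not suffice for constant $c$ and $s$.

The known algorithms for general $M$ are either slow or inaccurate. For $c=1$ and constant $s<1$, Barak, Kothari and Steurer [2] obtained running time $\exp(\tilde O(\sqrt n))$; see also [1], [15]. In polynomial time, the best published ratio that we know for trilinear forms is $O(\sqrt{n/\log n})$ (see [3], [13], [19]). This is a factor $n/\log n$ for $h(M)$. Stronger results are known when $M$ comes from a one-way LOCC measurement [4] or has bounded Frobenius norm [16], and for the $2\to q$ norm [14].

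The parity tensor of Frieze and Kannan [10] indicates how much one can hope for. It turns a graph into a matrix $M$ for which $h(M)$ is about $1/n$ if the graph is random. If a clique of size slightly below $\sqrt n$ is planted, $h(M)$ is almost $1/\sqrt n$. So, if such cliques are hard to detect, the value $c$ cannot in general be told apart from values polynomially larger than $c^2$.

We prove that this is the only obstruction on the polynomial scale. For every fixed $\epsilon>0$, a deterministic polynomial time algorithm computes a number $v$ with
$$h(M)\le v\le O(n^\epsilon)\sqrt{\|M\|\,h(M)}.$$
The same holds for any fixed number of tensor factors. In particular, $h(M)=1$ can be distinguished from $h(M)\le n^{-\epsilon}$. Assuming the planted clique hypothesis, this determines which polynomial thresholds are tractable for two factors, apart from the boundary cases. A variant handles constant gaps. For all $c,\delta>0$ there is a constant $s>0$ for which the problem can be solved in time $\exp(O(n^\delta\log n))$.

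The algorithm is a power method that acts on norms instead of vectors. It solves a sequence of semidefinite programs, each of which produces a new norm on $\mathbb R^n$. Complex interpolation among all these norms gives an upper bound on $h(M)$. To show that the bound is good, we prove a moment inequality for pseudo-expectations. Its proof uses the recent weak multiplicativity theorem of [9], which answered a question raised in [17].

Our algorithms estimate the maximum and do not produce vectors that achieve it. This leaves the following open.

**Question** Given $0\preceq M\preceq I$, can a product vector of value at least $n^{-\epsilon}h(M)^2$ be found in polynomial time?

## 2 The product value and the main result

We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or tensor. The operator norm of a matrix is $\|\cdot\|$. Fix $r\ge2$ and let $n\ge 2$. For a positive semidefinite $M$ on $(\mathbb R^n)^{\otimes r}$, put
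$$h(M)=\max_{|x_1|=\dots=|x_r|=1}\langle x_1\otimes\dots\otimes x_r,\ M(x_1\otimes\dots\otimes x_r)\rangle .$$
Every unit vector in $(\mathbb R^n)^{\otimes r}$ has a coordinate fiber of length at least $n^{-(r-1)/2}$. Applied to a top eigenvector, this gives
$$h(M)\le\|M\|\le n^{r-1}h(M).\tag{1}$$
Inputs are rational, and running times omit a factor polynomial in their bit length. The constants $C_1,C_2,\dots$ depend only on $r$ and, where it occurs, $\epsilon$.

**Theorem 1.** *For every fixed $r\ge 2$ and $\epsilon>0$ there is a deterministic polynomial time algorithm which, given $M\succeq0$ on $(\mathbb R^n)^{\otimes r}$, returns a number $v$ with*
$$h(M)\le v\le C_1n^\epsilon\sqrt{\|M\|\,h(M)} .$$

The *planted clique hypothesis* is the following statement. For every $\delta>0$, no randomized polynomial time algorithm distinguishes, with success probability $2/3$, the random graph $G_{m,1/2}$ from the same graph with a randomly planted clique on $\lceil m^{1/2-\delta}\rceil$ vertices.

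**Corollary 2.** *Let $r=2$ and fix $0\le\alpha<\beta$. Consider the problem of deciding, for $0\preceq M\preceq I$, whether $h(M)\ge n^{-\alpha}$ or $h(M)\le n^{-\beta}$.*

*(i) If $\beta>\alpha+\min\{\alpha,1/2\}$, it can be solved in polynomial time.*

*(ii) If $\beta<\alpha+\min\{\alpha,1/2\}$ and the planted clique hypothesis holds, it cannot.*

For a tensor $T$, let $\|T\|_{\rm inj}$ be the maximum of its multilinear form over unit vectors.

**Corollary 3.** *Fix $d\ge3$ and $\epsilon>0$. Let $T\in(\mathbb R^n)^{\otimes d}$, and let $\sigma$ be its operator norm as an $n\times n^{d-1}$ matrix. In polynomial time one can compute a number between $\|T\|_{\rm inj}$ and $O(n^\epsilon)\sqrt{\sigma\|T\|_{\rm inj}}$. In the worst case this is an $O(n^{(d-2)/4+\epsilon})$ approximation.*

Theorem 1 is proved in Section 3 and the corollaries in Section 4. If we accept a fourth root in place of the square root, the running time becomes explicit.

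**Theorem 4.** *Fix $r\ge2$. There is a deterministic algorithm which, given $M\succeq 0$ on $(\mathbb R^n)^{\otimes r}$ and an integer $k\ge1$, runs in time $n^{O(r^k)}$ and returns a number $v$ with*
$$h(M)\le v\le C_2\,n^{r/4k}\,\|M\|^{3/4}h(M)^{1/4}.$$
*In particular, let $r=2$, $M\preceq I$ and $0<\delta\le1$. If $s<C_2^{-4}4^{-1/\delta}c^4$, then $h(M)\ge c$ can be distinguished from $h(M)\le s$ in time $\exp(O(n^\delta\log n))$.*

**Remark 1.** Take $M$ to be the projection onto a space of $n\times n$ matrices. Then in polynomial time we can distinguish a space that contains a rank one matrix from one in which every matrix $X$ satisfies $\|X\|\le n^{-\epsilon}|X|$.

**Remark 2.** Our proof of Theorem 1 gives no explicit bound on the exponent of the running time in terms of $r$ and $\epsilon$.

**Remark 3.** The results also hold for Hermitian $M$ and the maximum $h_{\mathbb C}(M)$ over complex product vectors. With $J=(I\ \ iI)^{\otimes r}$, the real matrix $M'=\mathrm{Re}(J^*MJ)$ has $h(M')=h_{\mathbb C}(M)$ and $\|M'\|\le2^r\|M\|$. For real $M$, splitting each factor into real and imaginary parts gives $h(M)\le h_{\mathbb C}(M)\le2^rh(M)$.

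## 3 Proof of Theorem 1

We reduce the theorem to Lemmas 2 and 3 below, which are proved in Sections 3.1 and 3.2. The moment inequality behind Lemma 3 is proved in Section 3.3.

We use the following theorem from [9]. Let $0\preceq M\preceq I$ act on any number $r$ of factors. Regard $M^{\otimes V}$ as acting on $r$ factors too, the $t$th being the product of the $V$ copies of the $t$th factor. Then $h_{\mathbb C}(M^{\otimes V})\le h_{\mathbb C}(M)^{V/2}$. For real $M$, Remark 3 gives
$$h(M^{\otimes V})\le(2^rh(M))^{V/2}.\tag{2}$$

We may assume $\epsilon<1$, and by scaling that $\|M\|=1$. Write $h=h(M)$. Next, place the $t$th factor in the $t$th block of $\mathbb R^{rn}$, extend $M$ by zero, and rename $rn$ as $n$. This changes neither $h$ nor $\|M\|$. The polynomial
$$\Phi(a,x)=\langle a^{\otimes r},Mx^{\otimes r}\rangle$$
now satisfies $\Phi(a,x)=\Phi(x,a)$ and
$$\max_{|x|=1}\Phi(x,x)\ge r^{-r}h.\tag{3}$$

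We identify a symmetric tensor $F$ of order $2S$ with the form $F(x)=\langle F,x^{\otimes 2S}\rangle$. Call $F$ a *moment form* if it is positive semidefinite as an $n^S\times n^S$ matrix. Equivalently, $F(x)=L(\langle\xi,x\rangle^{2S})$, where $L$ is a linear functional on forms of degree $2S$ in $\xi$ that is nonnegative on squares. A moment form is a sum of squares. Put $F^\flat(u)=\nabla F(u)/2S$.

**Lemma 1.** *If $F$ is a moment form of degree $2S$, then*
$$D(u,g)=F(g)+(2S-1)F(u)-2S\langle F^\flat(u),g\rangle$$
*is a sum of squares in $(u,g)$.*

**Proof** The binary form $t^{2S}+(2S-1)s^{2S}-2Ss^{2S-1}t$ is nonnegative, so it is a sum of squares. Substitute $s=\langle\xi,u\rangle$ and $t=\langle\xi,g\rangle$, and apply $L$. Each square becomes a positive semidefinite quadratic form in polynomials in $(u,g)$. $\square$

The form $U_S(x)=n^{-S/2}|x|^{2S}$ is a multiple of a Gaussian moment tensor, so it is a moment form, and $|U_S|\le1$. Call $F$ *admissible* if $F=(G+U_S)/2$ for a moment form $G$ with $|G|\le1$.

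By Lemma 1, an admissible $F$ lies above its tangent planes. Therefore $[x]_F=F(x)^{1/2S}$ is a norm, and $[x]_F\le|x|$. Let $[\cdot]_F^*$ be the dual norm. If $[a]_F^*=1$, then maximizing $\langle a,u\rangle$ subject to $F(u)\le1$ shows that
$$a=F^\flat(u)\quad\text{for some $u$ with }F(u)=1.\tag{4}$$

**Lemma 2.** *Let $[\cdot]_0,\dots,[\cdot]_k$ be norms on $\mathbb R^n$ with $[\cdot]_k\le K[\cdot]_0$. Suppose that*
$$|\Phi(a,x)|\le\kappa\,([a]_j^*\,[x]_{j+1})^r\qquad\text{for all }a,x\text{ and }0\le j<k.\tag{5}$$
*Then $h\le C_3\kappa K^{r/k}$.*

We construct such norms as follows. Let $F$ be admissible of degree $2S$, and put $p(x,u)=\Phi(F^\flat(u),x)$. This is a form of degree $2Sr$. Given a multiple $q\ge2Sr$ of $S$, we look for the least $\gamma$ for which there is a moment form $G$ of degree $2q$ with $|G|\le1$ and
$$\gamma\left(1+F(u)^{q/S}+G(x)\right)-p(x,u)^2\quad\text{a sum of squares.}\tag{6}$$
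This is a semidefinite program of size $n^{O(q)}$ in the unknowns $\gamma$ and $\gamma G$.

**Lemma 3.** *For every power of two $S$ there is a power of two $q\ge2Sr$, depending only on $r,S,\epsilon$, such that (6) is feasible with $\gamma=qn^\epsilon h$ for all $n$, $M$ and admissible $F$ of degree $2S$.*

Given a solution of (6), put $F'=(G+U_q)/2$, which is admissible. If $F(u)=1$ and $F'(x)\le1$, then $G(x)\le2$, and so $p(x,u)^2\le4\gamma$. By (4) and homogeneity,
$$|\Phi(a,x)|\le2\sqrt\gamma\,([a]_F^*\,[x]_{F'})^r.$$

The algorithm starts from $F_0=U_1$ and performs this step $k=\lceil r/2\epsilon\rceil$ times, with the degrees supplied by Lemma 3. Let $\gamma$ be the largest of the $k$ optimal values. Lemma 2 applies with $\kappa=2\sqrt\gamma$ and $K=n^{1/4}$, so
$$v=2C_3\sqrt\gamma\,n^{r/4k}$$
is at least $h$. By Lemma 3, $v\le C_1n^\epsilon\sqrt h$. All degrees depend only on $r$ and $\epsilon$, so the running time is polynomial.

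The programs need only be solved to accuracy $n^{-Cq}$, for a large constant $C$. Indeed, we use (6) only at points with $|u|,|x|\le2n^{1/4}$, and by (1) we can afford to add $n^{-r}$ to $\gamma$. Adding a tiny multiple of $U_q$ and rescaling repairs a tiny violation of the constraints on $G$. This proves Theorem 1.

### 3.1 Proof of Lemma 2

Extend each norm to $\mathbb C^n$ by $[z]_j=\max_\theta[\mathrm{Re}(e^{i\theta}z)]_j$. Dual norms on $\mathbb C^n$ are taken with respect to the bilinear pairing $\sum_i a_iz_i$. Passing to the real or imaginary part increases neither these norms nor their duals. Hence, by polarization, (5) holds on $\mathbb C^n$ with $C_4\kappa$ in place of $\kappa$.

We use complex interpolation of families of norms. Divide the unit circle into finitely many arcs, and assign to each arc a norm on $\mathbb C^n$. Write $[\cdot]_\zeta$ for the norm at the point $\zeta$. The *central norm* of the family is
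$$[x]=\inf\left\{\operatorname*{ess\,sup}_{|\zeta|=1}\,[f(\zeta)]_\zeta:\ f\text{ bounded and analytic in the disc},\ f(0)=x\right\}.$$
The duality theorem of Coifman, Cwikel, Rochberg, Sagher and Weiss [6] says that $[\cdot]^*$ is the central norm of the family of dual norms.

First take $k$ equal arcs, carrying $[\cdot]_0,\dots,[\cdot]_{k-1}$ in counterclockwise order. Let $[\cdot]_X$ be the central norm. Suppose that $[x]_X<1$ and $[a]_X^*<1$. Choose analytic $f,g$ with $f(0)=x$, $g(0)=a$, and $[f(\zeta)]_\zeta\le1$, $[g(\zeta)]_\zeta^*\le1$ on the circle. Consider
$$\psi(z)=\Phi\left(g(z),f(e^{2\pi i/k}z)\right).$$
On each of the first $k-1$ arcs, $|\psi|\le C_4\kappa$. On the last arc, $[\cdot]_k\le K[\cdot]_0$ gives $|\psi|\le C_4\kappa K^r$. Since $\log|\psi|$ is subharmonic, $|\psi(0)|\le\kappa':=C_4\kappa K^{r/k}$. Thus
$$|\Phi(a,x)|\le\kappa'\,([a]_X^*\,[x]_X)^r.\tag{7}$$

Now put $[x]_Y=[\bar x]_X^*$, so that $[a]_Y^*=[\bar a]_X$. As $|\Phi(a,x)|=|\Phi(\bar x,\bar a)|$, inequality (7) also holds for $Y$. Place $X$ on the upper half circle and $Y$ on the lower half, and let $W$ be the central norm. The same argument, without the rotation, gives (7) for $W$.

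It is a classical fact (see [18]) that $W$ is Euclidean. To check it, note that $f(z)\mapsto\overline{f(\bar z)}$ exchanges the boundary conditions for this family and for its dual. So $[\bar x]_W^*=[x]_W$, and hence $|x|^2\le[x]_W^2$. Dualizing gives $[\bar x]_W^*\le|x|$, and therefore $[x]_W=|x|$. The lemma now follows from (3). $\square$

### 3.2 Proof of Lemma 3

A *pseudo-expectation* of degree $2q$ is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $2q$ that is nonnegative on squares and has $\tilde{\mathbf E}1=1$. It satisfies the Cauchy–Schwarz inequality.

Suppose that the lemma fails for some $S$. Then for every power of two $q\ge2Sr$ there are $n,M,F$ for which (6) is infeasible with $\gamma=qn^\epsilon h$.

As $G$ varies, the polynomials in (6) form a compact convex set that misses the closed cone of sums of squares. Let $L$ be a linear functional that is nonnegative on the cone and negative on the set. The tensor $\mu=L(x^{\otimes2q})$ is a moment form. Taking $G=\mu/|\mu|$, or $G=0$ if $\mu=0$, gives
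$$L(p^2)>\gamma R,\qquad R=L(1)+L(F(u)^{q/S})+|\mu|.$$
After adding a small multiple of evaluation at the origin and normalizing, we have $L(1)=1$ and $R\ge1$. Scale all variables by $R^{-1/2q}$. Since $p^2$ is homogeneous of degree at most $2q$, we obtain a pseudo-expectation of degree $2q$ with
$$\tilde{\mathbf E}F(u)^{q/S}\le1,\qquad|\tilde{\mathbf E}x^{\otimes2q}|\le1,\qquad\tilde{\mathbf E}p^2>N^\epsilon h,\tag{8}$$
where $N=\max\{n,q\}$.

From here to the end of Section 3 we let $q\to\infty$. Every object may depend on $q$ unless it is called fixed, but all new polynomials have bounded degree. Adapting the notation of [8], we write $f\prec\lambda$ if
$$\tilde{\mathbf E}f^{2l}\le N^{o(1)}\lambda^{2l}\quad\text{for every fixed }l.$$
We use three rules.

1. If $f\prec\lambda$ and $g\prec\lambda'$, then $fg\prec\lambda\lambda'$. This is Cauchy–Schwarz.
2. If $f_i\prec\lambda$ for every choice of $i=i(q)\le m$, then $\sum_if_i\prec m\lambda$. Expand the power and apply rule 1 to the largest term.
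3. If $w+f$ and $w-f$ are sums of squares and $w\prec\lambda$, then $f\prec\lambda$. Indeed, $w^{2l}-f^{2l}$ is then a sum of squares.

Let $\mathcal P$ be the set of positive semidefinite matrices $P$ with $|P|\le1$. A vector $g$ of polynomials, of dimension $N^{O(1)}$, is *flat* if $g^TPg\prec1$ for every choice of $P\in\mathcal P$. Constant unit vectors are flat. The concatenation of a fixed number $m$ of flat vectors is flat, because $P\preceq m\,\mathrm{diag}(P_{11},\dots,P_{mm})$.

The next lemma says that control of quadratic forms gives control of forms of every degree. For Gaussian vectors this follows from hypercontractivity. See [7] for a related result on genuine subgaussian distributions.

**Lemma 4.** *If $g$ is flat and $Q$ is a tensor of fixed order $d$, then $\langle Q,g^{\otimes d}\rangle\prec|Q|$.*

We finish the proof of Lemma 3 assuming Lemma 4. For even $m\ge2l$, the polynomial $1+t^m-t^{2l}$ is a sum of squares. So (8) implies that $F(u)\prec1$. It also implies that $x$ is flat, since $\tilde{\mathbf E}(x^TPx)^q\le1$ for $P\in\mathcal P$.

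Put $a=F^\flat(u)$. If $g$ is flat, then $F(g)\prec1$ by Lemma 4. By Lemma 1, both of $F(u)+F(g)\pm\langle a,g\rangle$ are sums of squares. Hence
$$\langle a,g\rangle\prec1\quad\text{for every flat }g.\tag{9}$$

Regard $Z=h^{-1/2}Mx^{\otimes r}$ as an $r$-linear form. We claim that for $0\le t\le r$, all flat $g_j$ and all $P_j\in\mathcal P$,
$$Z(a,\dots,a,P_{t+1}g_{t+1},\dots,P_rg_r)\prec1.\tag{10}$$

For $t=0$, the left side is a form in the flat vector $(x,g_1,\dots,g_r)$. Its coefficient tensor is $h^{-1/2}(P_1\otimes\dots\otimes P_r)M$, whose squared norm is
$$h^{-1}\operatorname{tr}\left(M^2(P_1^2\otimes\dots\otimes P_r^2)\right)\le1.$$
Here we used $M^2\preceq M$ and $\operatorname{tr}P_j^2\le1$. So Lemma 4 gives (10).

Assume (10) for $t-1$, and let
$$y=Z(a,\dots,a,\ \cdot\ ,P_{t+1}g_{t+1},\dots,P_rg_r),$$
with the $t$th position left free. Then $y^TPg\prec1$ for all flat $g$ and all $P\in\mathcal P$. Taking $g=e_i$ and $P=e_ie_i^T$ gives $y_i\prec1$, so $y/N$ is flat.

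If $N^{-b}y$ is flat, we may take it as $g$. This gives $y^TPy\prec N^b$, and so $N^{-b/2}y$ is flat. Repeating this shows that $N^{-b}y$ is flat for every fixed $b>0$, which means that $y$ is flat. Now (9) gives (10) for $t$.

For $t=r$, (10) says that $p\prec\sqrt h$. This contradicts (8). $\square$

### 3.3 Proof of Lemma 4

Replacing $N$ by a fixed power of itself, assume that $g$ has dimension at most $N$. Put $\rho_s=\tilde{\mathbf E}(gg^T)^{\otimes s}$. This is a positive semidefinite matrix, with eigenvalues $\lambda_1(\rho_s)\ge\lambda_2(\rho_s)\ge\cdots$. Since
$$\tilde{\mathbf E}\langle Q,g^{\otimes d}\rangle^{2l}\le|Q|^{2l}|\rho_{dl}|,$$
it suffices to prove $|\rho_s|\le N^{o(1)}$ for every fixed $s$.

**Step 1: choosing an extremal eigenspace.** Say that a pair of reals $(\alpha,t)$ is *attained* if, for some fixed $s$ and along some subsequence, there are indices $i$ with
$$i=N^{\alpha s+o(1)},\qquad\sqrt i\,\lambda_i(\rho_s)\ge N^{ts-o(1)}.$$
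Let $\phi(\alpha)$ be the supremum of $t$ over attained pairs $(\alpha',t)$ with $\alpha'\ge\alpha$. The function $\phi$ is nonincreasing and equals $-\infty$ for $\alpha>1$. For fixed $s$, $\alpha$ and real $t\ge\phi(\alpha)$,
$$\max_{i\ge N^{\alpha s}}\sqrt i\,\lambda_i(\rho_s)\le N^{ts+o(1)}.\tag{11}$$
Otherwise, a subsequence on which $\log_Ni$ converges would contradict the definition of $\phi$.

Let $\tau=\phi(0)$. Flatness gives $\operatorname{tr}\rho_s\le N^{s/2+o(1)}$, so $\tau\le1/2$. If $\tau\le0$, then (11) gives $|\rho_s|^2\le N^{o(1)}\sum_{i\le N^s}1/i$, and we are done.

Suppose that $\tau>0$, and replace $g$ by $N^{-\tau/2}g$. Now $\phi(0)=0$, while
$$g^TPg\prec N^{-\tau}\quad\text{for all }P\in\mathcal P.\tag{12}$$
For a tensor $B$ of order $m$, write $\ell(B)=\tilde{\mathbf E}\langle B,g^{\otimes m}\rangle$. By the calculation just made, for fixed even $m$,
$$|\ell(B)|\le N^{o(1)}|B|.\tag{13}$$

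Let $\alpha=\sup\{\alpha':\phi(\alpha')=0\}$, so that $0\le\alpha\le1$. Fix $0<\delta<\tau/12$. Then fix $0<\eta\le\delta/2$ with $\phi(\alpha+\delta)\le-\eta$. For fixed $s$ and a positive semidefinite $Y$ of the same size as $\rho_s$,
$$|Y|\le2\ \text{ and }\ \|Y\|\le2N^{-(\alpha+2\delta)s/2}\quad\Longrightarrow\quad\ell(Y)\le N^{-\eta s+o(1)}.\tag{14}$$
To see this, bound $\ell(Y)$ by $\sum_i\lambda_i(\rho_s)\lambda_i(Y)$ and use (11). The terms with $i<N^{(\alpha+\delta)s}$ contribute at most $N^{(\alpha+\delta)s/2+o(1)}\|Y\|$. By Cauchy–Schwarz, the others contribute at most $N^{-\eta s+o(1)}|Y|$.

Put $\beta=\delta\eta/2$. Since $\phi(\alpha-\delta)=0$, we can pass to a subsequence on which there are a fixed $d$ and indices $i$ with
$$i\ge N^{(\alpha-\delta)d-o(1)},\qquad\sqrt i\,\lambda_i(\rho_d)\ge N^{-\beta d-o(1)}.$$
From now on, let $Q$ be $i^{-1/2}$ times the projection onto the first $i$ eigenvectors of $\rho_d$. Then
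$$|Q|=1,\qquad Q^2=Q/\sqrt i,\qquad\rho_d\succeq N^{-\beta d-o(1)}Q.\tag{15}$$

**Step 2: doubling.** The tensor $Q$ has order $2d$. Arrange the indices of $Q^{\otimes V}$ in $V$ rows and $2d$ columns, one row for each copy of $Q$. We shall find a fixed $V$ and projections $\Pi_1,\dots,\Pi_{2d}$, one acting on each column, such that
$$\operatorname{rank}\Pi_b\le N^{(\alpha+2\delta)V},\qquad\left|(\Pi_1\otimes\dots\otimes\Pi_{2d})Q^{\otimes V}\right|\ge N^{-2\delta dV-o(1)}.\tag{16}$$
We do so by repeated Cauchy–Schwarz, as in the theory of box norms [11], with a spectral truncation at each stage.

At stage $j$ we have $V=2^j$, a set of $j$ *closed* columns, and a tensor
$$\Psi=(K_1\otimes\dots\otimes K_{2d})Q^{\otimes V}.$$
For a closed column, $K_b$ is a linear functional of norm at most $N^V$. For an open column, $K_b$ is a square matrix of norm at most 1. We maintain
$$|\Psi|\le1,\qquad\ell(\Psi)\ge N^{(j\eta/2-\beta d)V-o(1)}.\tag{17}$$
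At stage 0 we take $\Psi=Q$, which satisfies (17) by (15). Comparing (17) with (13), every stage that we reach has $j\le2\beta d/\eta=\delta d$.

Let $\theta=N^{-(\alpha+2\delta)V}$. For each open column $b$, view $\Psi$ as a matrix whose left index is that column. Let $\Lambda_b$ project onto the left singular vectors with singular value at least $\sqrt\theta$. Its rank is at most $1/\theta$. The projections for different columns commute, and
$$\Psi=\Big(\prod_b\Lambda_b\Big)\Psi+\sum_b\Big(\prod_{b'<b}\Lambda_{b'}\Big)(I-\Lambda_b)\Psi,$$
where $b,b'$ range over the open columns. On one of these terms, $\ell$ is at least $\ell(\Psi)/(2d+1)$. Pass to a subsequence on which it is always the same term.

*Case 1: it is the term belonging to a column $b$.* Write this term as a matrix $R$ whose left index is column $b$. Then $|R|\le1$ and $\|R\|^2\le\theta$. Put
$$Y=(RR^T+N^{-2V}I)^{1/2},\qquad\Psi'=R^TY^{-1}R.$$
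We have $|Y|^2\le2$ and $\|Y\|^2\le2\theta$, so (14) applies with $s=V$. By Cauchy–Schwarz,
$$\ell(R)^2\le\ell(Y)\,\ell(\Psi')\le N^{-\eta V+o(1)}\ell(\Psi').$$
The singular values of $\Psi'$ are at most those of $R$, so $|\Psi'|\le1$.

The tensor $\Psi'$ is obtained from two copies of $R$ by applying a functional of norm $|Y^{-1}|\le N^{2V}$ to their two $b$ columns. It therefore has the required form, with $2V$ rows and with column $b$ now closed. It satisfies (17) for stage $j+1$.

*Case 2: it is the first term.* This must happen at some stage $j\le\delta d$. By (13) and (17), the first term has norm at least $N^{-\beta dV-o(1)}$. Let $\Pi_b$ project onto the row space of $\Lambda_bK_b$ if $b$ is open, and onto that of $K_b$ if $b$ is closed. The first term is the image of $(\bigotimes_b\Pi_b)Q^{\otimes V}$ under a map of norm at most $N^{jV}$. This proves (16).

**Step 3: returning to one copy.** Discarding the last $d$ projections in (16) can only increase the norm. Squaring and using $Q^2=Q/\sqrt i$, we get
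$$\operatorname{tr}\left((\Pi_1\otimes\dots\otimes\Pi_d)\,Q^{\otimes V}\right)\ge i^{V/2}N^{-4\delta dV-o(1)}\ge N^{-11\delta dV/2-o(1)}\prod_{b\le d}|\Pi_b|.\tag{18}$$

Pair the $b$th left index of the matrix $Q$ with its $b$th right index. This turns $Q$ into a unit tensor $\hat Q$ of order $d$, whose arguments are matrices. Inequality (18) says that
$$h\big((\hat Q\hat Q^T)^{\otimes V}\big)\ge N^{-11\delta dV-o(1)}.$$
By (2), applied with $d$ factors, $\|\hat Q\|_{\rm inj}\ge N^{-11\delta d-o(1)}$. So there are matrices $P_b$ with $|P_b|=1$ and
$$\operatorname{tr}\left(Q\,(P_1\otimes\dots\otimes P_d)\right)\ge N^{-11\delta d-o(1)}.$$

We may take $P_b\in\mathcal P$. Indeed, as $Q\succeq0$, Cauchy–Schwarz bounds this trace by the geometric mean of the corresponding traces for $(P_bP_b^T)^{1/2}$ and for $(P_b^TP_b)^{1/2}$. Then (15) gives
$$\tilde{\mathbf E}\prod_{b\le d}g^TP_bg\ge N^{-12\delta d-o(1)}.$$
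By (12), the left side is at most $N^{-\tau d+o(1)}$. This contradicts $12\delta<\tau$. $\square$

## 4 Proof of the Corollaries

For Corollary 2(i), note that $\|M\|\le\min\{1,nh(M)\}$ by (1). If $h(M)\le n^{-\beta}$, then Theorem 1 returns
$$v\le C_1n^\epsilon\min\{n^{-\beta/2},n^{1/2-\beta}\}.$$
For small $\epsilon$ and large $n$, this is less than $n^{-\alpha}$. If $h(M)\ge n^{-\alpha}$, then $v\ge n^{-\alpha}$.

Part (ii) is a rescaling of the construction of Frieze and Kannan [10]. Given a graph on $m$ vertices, put $e_{ij}=1$ for an edge, $e_{ij}=-1$ for a non-edge, and $e_{ii}=0$. Let $A_{ijk}=e_{ij}e_{jk}e_{ki}$. For $G_{m,1/2}$, with probability $1-o(1)$,
$$\|A\|_{\rm inj}=O(\sqrt m\log^4m)$$
(see [10] and [5, Theorem 9]). If the graph has a clique of size $w\ge m^{1/2-\delta}$, its normalized indicator vector shows that $\|A\|_{\rm inj}^2\ge w^3/2$.

View $A$ as an $m\times m^2$ matrix, and put $M=A^TA/\lceil m^2\log^9m\rceil$. Note that $h(A^TA)=\|A\|^2_{\rm inj}$. For the random graph, with high probability $h(M)\le1/m$, and then $\|M\|\le1$ by (1). So if $\|M\|>1$, we may declare that a clique is present. Otherwise $0\preceq M\preceq I$, and it suffices to distinguish
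$$h(M)\ge2m^{-1/2-4\delta}\qquad\text{from}\qquad h(M)\le1/m.$$

If $\alpha\le1/2$, pad $M$ with zeros to local dimension $n=\lceil m^{(1/2+4\delta)/\alpha}\rceil$. If $\alpha>1/2$, put $n=m$ and multiply $M$ by a rational number within a factor 2 of $m^{1/2+4\delta-\alpha}$. In each case, for small enough $\delta$, the two alternatives imply $h\ge n^{-\alpha}$ and $h\le n^{-\beta}$ respectively. An algorithm for these thresholds would therefore contradict the planted clique hypothesis.

For Corollary 3, view $T$ as an $n\times n^{d-1}$ matrix and apply Theorem 1 to $M=T^TT$ with $r=d-1$. Here $h(M)=\|T\|_{\rm inj}^2$ and $\|M\|=\sigma^2$, so $\sqrt v$ is the required number. The worst case ratio follows because (1) gives $\sigma\le n^{(d-2)/2}\|T\|_{\rm inj}$.

## 5 Proof of Theorem 4

We normalize $M$ as in Section 3 and again build norms for Lemma 2. This time the degree grows only by a factor $r$ in each round.

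Let $F$ be admissible of degree $2S$, with functional $L$. Regard $Z_x=Mx^{\otimes r}$ as an $r$-linear form, and define
$$H(x)=L^{\otimes r}\left(Z_x(\xi_1,\dots,\xi_r)^{2S}\right),$$
where the $t$th copy of $L$ acts on $\xi_t$. This is a form of degree $2Sr$ in $x$.

**Lemma 5.** *We have $|H|\le(2^rh)^{S/2}$. Moreover, $\Phi(a,x)^{2S}\le H(x)$ whenever $[a]_F^*=1$.*

**Proof** The tensor $H$ is the symmetrization of $M^{\otimes2S}(F\otimes\dots\otimes F)$, where the $t$th copy of $F$ occupies the $t$th factor of all $2S$ copies of $M$. Since $M^2\preceq M$ and $|F|\le1$, we have $|H|^2\le h(M^{\otimes2S})$. The first assertion follows from (2).

For the second, write $a=F^\flat(u)$ with $F(u)=1$, as in (4). By Lemma 1,
$$F(g)-\langle a,g\rangle^{2S}=D(\langle a,g\rangle u,\,g)$$
is a sum of squares of forms of degree $S$ in $g$. Substitute
$$g=Z_x(a,\dots,a,\ \cdot\ ,\xi_{t+1},\dots,\xi_r),$$
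and apply $L$ to each of $\xi_{t+1},\dots,\xi_r$. The result is nonnegative, because a Kronecker product of positive semidefinite matrices is positive semidefinite. Thus replacing the $t$th copy of $L$ by evaluation at $a$ does not increase the value. Doing this for $t=1,\dots,r$ in turn proves the lemma. $\square$

Let $G$ be the nearest point to $H$ in the closed convex cone of moment forms of degree $2Sr$. It is found by a semidefinite program of size $n^{O(Sr)}$. By the properties of projection onto a cone, $|G|\le|H|$, and $\langle G-H,B\rangle\ge0$ for every $B$ in the cone. Taking $B=x^{\otimes2Sr}$ gives $G(x)\ge H(x)$ for all $x$. In particular, $G\ne0$.

Put $F'=(G/|G|+U_{Sr})/2$, which is admissible. If $F'(x)\le1$, then $H(x)\le2|G|$. So Lemma 5 gives
$$|\Phi(a,x)|\le\kappa\,([a]_F^*\,[x]_{F'})^r,\qquad\kappa=2|G|^{1/2S}\le2(2^rh)^{1/4}.$$

Start from $F_0=U_1$ and perform $k$ rounds, treating numerical errors as in Section 3. The final degree is $2r^k$, so the running time is $n^{O(r^k)}$. Let $\kappa$ be the largest of the $k$ computed constants. By Lemma 2, the number $v=C_3\kappa\,n^{r/4k}$ satisfies
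$$h\le v\le C_2n^{r/4k}h^{1/4}.$$

For the last assertion of the theorem, take $r=2$ and $k=\lceil\delta\log_2n\rceil$. Then $2^k\le2n^\delta$ and $n^{1/2k}\le2^{1/2\delta}$. If $h(M)\le s$, the algorithm returns $v\le C_22^{1/2\delta}s^{1/4}<c$. $\square$
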